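# PDE-based formation control with uninformed followers: approximating arbitrary curves using flatness and pinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $N+1$ agents is considered whose identical followers know neither the desired formation, nor $N$, nor their own index. It is shown that one fixed diffusion-reaction protocol with two states lets the two leaders realise every formation with neighbour distances at most $\pi/4$, up to an error of $5$ per coordinate, for every $N$. The leaders need a bound on the initial positions, and the auxiliary state must start near its steady state. Their inputs are open-loop, bounded by $1/N$, and vanish after a finite time. The formation is then held against small persistent velocity disturbances, with a margin independent of $N$. The proof rests on a comparison principle that also holds on directed, switching graphs, provided the auxiliary state varies little along edges. Additional linear layers approximate smooth curves to any fixed order, using relative position measurements only. These orders are optimal for Lipschitz protocols with states of at most exponential size. A continuum version is proved for Lipschitz profiles in every dimension.

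## 1 Introduction

Large swarms are naturally controlled through a few leaders, while the other agents run one simple local rule. In the PDE-based approach this rule is a discretised parabolic equation, the leaders provide boundary inputs, and formations are steady states (Frihauf and Krstic, 2011; Meurer and Krstic, 2011; Qi et al., 2015). On a chain the known designs give families of shapes with few parameters.

More general shapes are obtained by supplying each follower with its own piece of the target, as for the smooth curves of Wei et al. (2019) and the Bézier surfaces of Math and Deutscher (2026). Freudenthaler and Meurer (2020) proposed another route, in which a second diffusive state $c$ carries a reaction parameter from the leaders to the followers. This enlarges the family of shapes. To approximate an arbitrary profile, however, their design still needs a target-dependent coefficient in every follower.

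The question is therefore whether parameter distribution alone is enough. Is there a single diffusion-reaction protocol with which the leaders can produce and hold any shape? Addressed digital messages could of course convey the target. The question concerns diffusive coupling with constant weights, on which the continuum design relies.

This contribution gives a positive answer. It suffices to replace the product $cx$ of Freudenthaler and Meurer (2020) by $100\sin c\,\sin x$. The results are as follows.

1. Under Assumption 1, every target with neighbour distances at most $\pi/4$ is reached and held with error at most $5$, for every $N$ (Theorem 10). If the agents start within distance $O(N)$ of the target, this takes time $O(N^2)$. For the product coupling the worst-case error is at least of order $N/\log N$ (Proposition 3).
2. Agents that start on a curve $x=\Lambda(c)$, with $\Lambda$ 1-Lipschitz, stay near it as long as the leaders move along it. This holds on any directed, switching graph, subject to bounds on the differences of $c$ and on the disturbances (Theorem 9).
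3. With $k$ further linear layers and one common gain, every $C^{2k+1}$ curve is approximated with error $O(N^{-2k-1})$ (Theorem 12). This order and the one in item 1 are optimal in the sense of Proposition 4.
4. For a related continuum model of any dimension, actuated on its whole boundary, every 1-Lipschitz profile is reached and held with error $O(\varepsilon)$. Here $\varepsilon$ is the length scale of the protocol. Neither the inputs nor the transition time depend on $\varepsilon$ (Theorem 13).

The basic idea is geometric. The sign of $\sin c\,\sin x$ colours the $(c,x)$-plane like a chessboard. Any path of a bishop that advances in $c$ is, after a small correction, a barrier that the agents cannot cross. Two such paths of opposite colour enclose a narrow channel, and the leaders pull the swarm through the channel of their choice by raising $c$.

Several ingredients have precedents. Large families of stable states are known in bistable networks (MacKay and Sepulchre, 1995) and heterogeneous media (Angenent et al., 1987). Barriers are a standard tool for interface pinning (Dirr and Yip, 2006; Dirr et al., 2011). Transport by a moving potential is the principle of charge-coupled devices (Boyle and Smith, 1970) and parametron registers (Korotkov and Likharev, 1998), where an external clock acts on every cell. Universality results for reaction-diffusion media are due to Vakulenko et al. (2021) and Cotler and Rubinfien (2026), who encode the program in the initial data. Here both the clock and the target enter through the boundary.

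Section 2 introduces the model and two lower bounds. Section 3 constructs the inputs, and Section 4 contains the stability analysis and the main theorem. Higher-order accuracy is treated in Section 5 and agent continua in Section 6.

## 2 Problem formulation

### 2.1 Multi-agent system model

Consider the line graph with leaders $0,N$ and followers $1,\dots,N-1$, where $N\ge2$. Write
$$\delta q_j=q_{j+1}-q_j,\qquad \Delta q_j=q_{j+1}-2q_j+q_{j-1},$$
and let $\|\cdot\|$ be the maximum norm. With unit weights, the follower protocol of Freudenthaler and Meurer (2020) is
$$\dot x_j=\Delta x_j+c_jx_j,\qquad \dot c_j=\Delta c_j+d_jc_j. \tag{1}$$
It is replaced by
$$\dot x_j=\Delta x_j+100\sin c_j\,\sin x_j+e_j,\qquad \dot c_j=\Delta c_j, \tag{2}$$
where $e_j(t)$ is an unknown measurable disturbance. The leaders obey $\dot x_j=u_j$ and $\dot c_j=v_j$, with bounded measurable inputs.

The state $x_j$ is one coordinate of the position. Further coordinates are treated in the same way and can share the state $c$.

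### 2.2 Formation control problem

The aim is to bring $x$ close to a target $p\in\mathbb R^{N+1}$ and to keep it there with the leaders at rest. Put $\hat c_j=(2j+1)\pi/8$.

**Assumption 1.**

- (a) The target satisfies $\|\delta p\|\le\pi/4$.
- (b) The leaders know a number $R$ with $|x_j(0)-p_0|\le R$ for all $j$.
- (c) One has $\|c(0)-\hat c\|\le\pi/48$, and $c_j(0)=\hat c_j$ at the leaders.
- (d) The disturbance satisfies $\|e(t)\|\le1/30$.

**Remark 2.** Every curve of length at most $\pi N/4$, sampled uniformly in arc length, fulfils (a). Condition (c) is reached from any follower values by waiting, with (b) referring to the end of the wait. Indeed, a solution of $\dot{\tilde c}=\Delta\tilde c$ with zero leader values satisfies
$$\|\tilde c(t)\|\le\min\{1,\,2\mathrm e^{-t/(2N^2)}\}\,\|\tilde c(0)\|. \tag{3}$$
This follows by comparison with constants and with multiples of $\mathrm e^{-t/(2N^2)}\cos(j/N-1/2)$.

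### 2.3 Limits of accuracy

The first bound shows that the product coupling cannot solve the problem.

**Proposition 3.** Let $N$ be sufficiently large, put $l=\lceil9\log_2N\rceil$, and fix any coefficients $d_j$ in (1). There is a target with $\|\delta p\|\le\pi/4$ such that every steady state of (1) satisfies $\|x-p\|\ge\frac\pi8\lfloor N/l\rfloor$.

*Proof.* The steady state equations are second-order recursions. They make $c_j$ linear in $(c_0,c_1)$, and $x_j$ a polynomial of degree at most $N$ in $(x_0,x_1,c_0,c_1)$. By Warren (1968), $l\ge s$ real polynomials of degree at most $N$ in $s$ variables realise at most $(4\mathrm eNl/s)^s$ sign vectors in $\{\pm1\}^l$.

For large $N$ one has $(\mathrm eNl)^4\le N^8<2^l$. With $J=\lfloor N/l\rfloor$, some sign vector $(\sigma_i)$ is therefore never realised by $(x_J,x_{2J},\dots,x_{lJ})$. Let $p$ interpolate the values $p_{iJ}=\sigma_i\pi J/8$ linearly and be constant beyond them. ∎

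The second bound applies to all Lipschitz protocols.

**Proposition 4.** Given $m,\nu\in\mathbb N$ and $K,\mu>0$, there is $\varepsilon>0$ with the following property. Let $N\ge4m$ and let the followers obey $\dot q_j=\Delta q_j+F_j(q_j)$ in $\mathbb R^m$, with $K$-Lipschitz maps $F_j$. Then some target with $\|\delta^\nu p\|\le\mu$ has distance greater than $\varepsilon$ from the position component of every steady state with $\|q\|\le2^N$.

*Proof.* A steady state depends on $(q_0,q_1)$ with Lipschitz constant $(3+K)^N$. Let $\varepsilon\le\min\{1,\mu2^{-\nu-2}\}$ and $B=8(3+K)$. Covering the range of $(q_0,q_1)$ by cubes splits the steady states into at most $(B^N/\varepsilon)^{2m}$ classes of diameter at most $\varepsilon$.

The targets with entries in $4\varepsilon\mathbb Z\cap[0,2^{-\nu}\mu]$ are admissible, and there are at least $(\mu2^{-\nu-2}/\varepsilon)^N$ of them. Each class is within $\varepsilon$ of at most one such target. Since $2m\le N/2$, approximating all of them requires $\sqrt\varepsilon\ge\mu2^{-\nu-2}B^{-2m}$. This fails for small $\varepsilon$. ∎

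## 3 Trajectory planning

### 3.1 State and input parametrisation

The ramp $\hat c$ is to be raised by an amount $L$ with almost no change of slope. This is done with the flat parametrisation of the heat equation (Laroche et al., 2000) in finite difference form (cf. Utz et al., 2010).

Fix a Gevrey function $\Phi$ of order in $(1,2)$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi=1$ on $[1,\infty)$. Choose $D$ with $|\Phi^{(k)}|\le D^k(k!)^2$ for all $k\ge1$.

**Lemma 5.** Let $M=N+1$, $L\ge M/8$, $T=16DLM$ and $y(t)=L\Phi(t/T)$. Then
$$S_j(t)=\sum_{k=0}^{j}\binom{j+k}{2k}y^{(k)}(t)$$
solves $\dot S_j=\Delta S_j$ for $0<j<N$, with $S_j(0)=0$ and $S_j(t)=L$ for $t\ge T$. Moreover, $\|\delta S\|\le1/8$ and $\|\dot S\|\le1/(4M)$.

*Proof.* For $k\ge1$, Pascal's rule gives $\delta\binom{j+k}{2k}=\binom{j+k}{2k-1}$ and $\Delta\binom{j+k}{2k}=\binom{j+k-1}{2k-2}$. The second identity yields the differential equation. The inequality of arithmetic and geometric means gives
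$$\binom{j+k}{2k-1}\le\frac{M^{2k-1}}{(2k-1)!},\qquad\binom{j+k}{2k}\le\frac{M^{2k}}{(2k)!}.$$
Put $\vartheta=DM^2/T=M/(16L)\le1/2$. Since $(k!)^2\le(2k-1)!$ and $((k+1)!)^2\le2\,(2k)!$, it follows that
$$|\delta S_j|\le\frac LM\sum_{k\ge1}\vartheta^k\le\frac18,\qquad|\dot S_j|\le\frac{2LD}T\sum_{k\ge0}\vartheta^k\le\frac1{4M}.\qquad∎$$

### 3.2 Trajectory assignment

**Definition 6 (Zigzag).** A zigzag is a function $P:\mathbb R\to\mathbb R$ that interpolates linearly between values $P((m+\frac12)\pi)=\pi n_m$, $m\in\mathbb Z$. Here the heights $n_m$ are integers, $m+n_m$ is odd, and $|n_{m+1}-n_m|=1$.

If $P$ is a zigzag, then so is $-P$.

**Lemma 7.** For every 1-Lipschitz function $\Lambda:\mathbb R\to\mathbb R$ there is a zigzag $P$ with $|P-\Lambda|\le\pi$.

*Proof.* Choose $n_m$ of the required parity with $\pi n_m-\Lambda((m+\frac12)\pi)\in(-\pi,\pi]$. Then $n_{m+1}-n_m$ is odd and of modulus less than $3$. Between two nodes $P$ has slope $\pm1$, so $P-\Lambda$ is monotone there. ∎

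### 3.3 Feedforward control

Let $L$ be the smallest multiple of $2\pi$ with
$$L\ge R+(N+1)\pi/4+3\pi/2.$$
Put $\bar c=\hat c+L$ and $c_*=L-\pi/2$. Let $\Lambda$ interpolate the values $\Lambda(\bar c_j)=p_j$ linearly and be constant outside $[\bar c_0,\bar c_N]$. It is 1-Lipschitz by Assumption 1(a). Let $P$ be the zigzag constructed in Lemma 7. For $\kappa\in[-1,1]$ define
$$P^\kappa(c)=\begin{cases}P(c),&c\ge c_*,\\P(c_*)+\kappa\,(c_*-c),&c\le c_*.\end{cases}$$
The functions $P^{\pm1}$ are zigzags, and $P^{-1}\le P^\kappa\le P^{1}$.

Since $c_j(0)\le(N+1)\pi/4$ and $\Lambda(c_*)=p_0$, every agent satisfies
$$|x_j(0)-P(c_*)|\le R+\pi\le c_*-c_j(0).$$
Hence
$$x_j(0)=P^{\kappa_j}(c_j(0))\quad\text{for some }\kappa_j\in[-1,1]. \tag{4}$$
The leader trajectories are chosen as
$$c_j(t)=\hat c_j+S_j(t),\qquad x_j(t)=P^{\kappa_j}(c_j(t)),\qquad j\in\{0,N\}. \tag{5}$$
They depend only on $N$, $p$, $R$ and the leaders' own initial positions. By Lemma 5, the corresponding inputs satisfy $|u_j|,|v_j|\le1/(4N)$ and vanish after the time
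$$T=16DL(N+1)\le16D(N+1)(N+R+12). \tag{6}$$

## 4 Stability analysis

### 4.1 Barrier functions

**Lemma 8.** For every zigzag $P$ there are $U\in C^1(\mathbb R)$ and $K:\mathbb R\to\mathbb R$ such that:

- (i) $P+\pi/3\le U\le P+\pi/2$ and $|U'|\le5/4$;
- (ii) $U(c')-U(c)-U'(c)(c'-c)\le\frac12K(c)(c'-c)^2$ whenever $|c'-c|\le\pi/3$;
- (iii) $\sin c\,\sin U(c)\le0$ and $K(c)+80\sin c\,\sin U(c)\le-1/(2\pi)$.

*Proof.* Let $r(c)=\operatorname{dist}(c,\pi\mathbb Z)$, $\beta=1/(4\pi)$ and $\rho=\pi/12$. Set
$$U(c)=\frac1{2\rho}\int_{c-\rho}^{c+\rho}\Big(P(\tau)+\frac\pi2-\beta r(\tau)^2\Big)\mathrm d\tau+\frac{\beta\rho^2}3,\qquad\omega=U-P-\frac\pi2.$$
The integrand is $5/4$-Lipschitz. Thus $|U'|\le5/4$, and $U'$ is $15/\pi$-Lipschitz.

If $r\le5\pi/12$, the integrand is a quadratic polynomial on the interval of integration, and $\omega=-\beta r^2$.

If $r\ge5\pi/12$, the average of $P$ differs from $P$ by at most $\rho/2=\pi/24$. The average of $r^2$ is a nondecreasing function of $r(c)$. The two terms containing $\beta$ therefore contribute between $-\pi/16$ and $-\beta(5\pi/12)^2=-25\pi/576$ to $\omega$.

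In both cases
$$-5\pi/48\le\omega\le0,\qquad|\omega|\le r/4,$$
which proves (i).

Put $K=-2\beta$ where $r\le\pi/12$, and $K=15/\pi$ elsewhere. In the first case $U$ is quadratic on $[c-\pi/3,c+\pi/3]$, so (ii) is an equality. In the second case (ii) follows from the Lipschitz bound on $U'$.

For (iii), write $c=m\pi+s$ with $|s|\le\pi/2$. Let $\sigma=n_m-n_{m-1}$ and $n=\max\{n_{m-1},n_m\}$. Then $U=n\pi+\sigma s+\omega$, and the parity condition gives $(-1)^{m+n}\sigma=-1$. Consequently
$$\sin c\,\sin U=-\sin s\,\sin(s+\sigma\omega)=-\sin r\,\sin(r\pm\omega)\le0.$$
This proves (iii) for $r\le\pi/12$. For $r>\pi/12$ one has $47\pi/576\le r\pm\omega\le5\pi/8$, so both sines exceed $1/4$. The claim follows from $15/\pi-5<-1/(2\pi)$. ∎

### 4.2 Comparison principle for general communication topologies

Consider any finite set of leaders and followers, the latter obeying
$$\begin{aligned}\dot x_j&=\textstyle\sum_kw_{jk}(t)(x_k-x_j)+\gamma\sin c_j\,\sin x_j+e_j,\\\dot c_j&=\textstyle\sum_kw_{jk}(t)(c_k-c_j)+\eta_j.\end{aligned} \tag{7}$$
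The weights $w_{jk}\ge0$ may be directed and switching, and $e_j,\eta_j$ are disturbances. Put $\Gamma_j=\frac12\sum_kw_{jk}(c_k-c_j)^2$.

**Theorem 9.** Consider a locally absolutely continuous solution of (7). Suppose that, for every follower $j$ and almost every $t$,
$$|c_k-c_j|\le\frac\pi3\ \text{ if }w_{jk}>0,\qquad8(|e_j|+|\eta_j|)\le\Gamma_j\le\frac\gamma{80}. \tag{8}$$

- (a) Let $P$ be a zigzag. If $x_j\le P(c_j)+\pi/3$ holds for all agents at $t=0$ and for the leaders at all times, then $x_j\le P(c_j)+\pi/2$ for all agents at all times.
- (b) Let $\Lambda$ be 1-Lipschitz. If $x_j\le\Lambda(c_j)$ holds for all agents at $t=0$ and for the leaders at all times, then $x_j\le\Lambda(c_j)+7$ for all agents at all times.

The corresponding lower bounds also hold.

*Proof.* Take $U$ from Lemma 8 and put $\theta_j=x_j-U(c_j)$. Then $\theta_j\le0$ initially and at the leaders. For a follower,
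$$\begin{aligned}\dot\theta_j={}&\textstyle\sum_kw_{jk}(\theta_k-\theta_j)+\sum_kw_{jk}\big[U(c_k)-U(c_j)-U'(c_j)(c_k-c_j)\big]\\&+\gamma\sin c_j\,\sin x_j+e_j-U'(c_j)\eta_j.\end{aligned}$$
By Lemma 8 and (8), the second sum is at most $K(c_j)\Gamma_j$. The reaction term is at most $80\Gamma_j\sin c_j\sin U(c_j)+\gamma|\theta_j|$. The disturbances contribute at most $5\Gamma_j/32$. Since $5/32<1/(2\pi)$, Lemma 8(iii) gives
$$\dot\theta_j\le\textstyle\sum_kw_{jk}(\theta_k-\theta_j)+\gamma|\theta_j|.$$
Hence $\Theta=\max\{0,\max_j\theta_j\}$ satisfies $\dot\Theta\le\gamma\Theta$ almost everywhere, with $\Theta(0)=0$. Therefore $\Theta\equiv0$, which proves (a).

For (b), apply (a) to a zigzag within $\pi$ of $\Lambda+2\pi/3$, and note that $13\pi/6<7$. The lower bounds follow from the symmetry $(x,e)\mapsto(-x,-e)$. ∎

Linear consensus confines the followers to convex sets that contain the leaders (Ji et al., 2008). Theorem 9 confines them to a tube around a curve, which need not be convex and does not appear in the protocol.

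### 4.3 Deployment of the chain

**Theorem 10.** Let Assumption 1 hold, and apply the feedforward control (5) to the chain (2). With $T$ from (6),
$$\|x(t)-p\|\le5\qquad\text{for all }t\ge T. \tag{9}$$
Moreover, there is a steady state $(\bar x,\bar c)$ of the undisturbed chain, independent of $e$ and of the followers' initial states, such that for $t\ge T+2$
$$\|x(t)-\bar x\|\le\mathrm e^{-30(t-T-2)}+\int_{T+2}^t\mathrm e^{-30(t-s)}\big(\|e(s)\|+33\|c(s)-\bar c\|\big)\mathrm ds \tag{10}$$
and $\|c(t)-\bar c\|\le2\mathrm e^{-t/(2N^2)}\|c(0)-\hat c\|$.

*Proof.* *Step 1: confinement.* By linearity $c=\hat c+S+\tilde c$, where $\tilde c$ satisfies (3). Thus
$$|\delta c_j-\pi/4|\le1/8+\pi/24<\pi/12.$$
It follows that $\pi^2/36\le\Gamma_j\le\pi^2/9$, so (8) holds with $\gamma=100$ and $\eta=0$. By (4), (5) and Theorem 9(a),
$$P^{-1}(c_j)-\pi/2\le x_j\le P^{1}(c_j)+\pi/2$$
at all times. For $t\ge T$ one has $c=\bar c+\tilde c$ and hence $c_j>c_*$, so that
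$$|x_j-P(c_j)|\le\pi/2. \tag{11}$$
Since $|P(c_j)-p_j|\le\pi+\pi/48$, this proves (9).

*Step 2: locking.* Let $t\ge T$ and $\alpha=5\pi/48$. Put $m(j)=L/\pi+\lfloor j/4\rfloor$, $\hat x_j=\pi n_{m(j)}$ and $\xi_j=x_j-\hat x_j$. The value $c_j$ lies in $[m(j)\pi+\alpha,(m(j)+1)\pi-\alpha]$. Since $m+n_m$ is odd, the followers satisfy
$$\dot\xi_j=\Delta x_j-100|\sin c_j|\sin\xi_j+e_j.$$
From (11) one obtains $|\xi_j|\le\pi-\alpha$ and $|\Delta x_j|\le2(\pi+\pi/3)$. While $|\xi_j|\ge\alpha$, it therefore decreases with speed at least
$$100\sin^2\alpha-8\pi/3-1/30>1.9.$$
Consequently every follower satisfies
$$|x_j(t)-\hat x_j|\le\alpha\qquad\text{for }t\ge T+2. \tag{12}$$

*Step 3: contraction.* Let $x'$ be a second solution that satisfies (12) and has the same leader values, but with $c=\bar c$ and $e=0$. Note that $100\sin\alpha\cos\alpha>30$ and $100\sin\alpha<33$. Evaluating the equation for $x-x'$ at a component of largest modulus gives, for almost every $t\ge T+2$,
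$$\tfrac{\mathrm d}{\mathrm dt}\|x-x'\|\le-30\|x-x'\|+\|e\|+33\|c-\bar c\|.$$
Apply this first to a solution with $\tilde c=0$, $e=0$ and to its time shifts. It shows that this solution converges to a steady state $\bar x$ satisfying (12). Then take $x'=\bar x$ and use $2\alpha<1$ to obtain (10). ∎

Relative to a formation of size $N$, the error in (9) is $O(1/N)$. By Proposition 4 this order cannot be improved. The rate and the gains in (10) do not depend on $N$, whereas linear consensus amplifies a constant disturbance by about $N^2/8$. Since $\bar c\equiv\hat c$ modulo $2\pi$, the procedure can be repeated with a new target.

**Corollary 11.** Let the weights in (7) be constant, let $e=\eta=0$, and let every follower receive information from a leader along a directed path. Let $c(0)$ be a steady state with $|c_k-c_j|<\pi/3$ on edges and $\Gamma_j<\gamma/80$, and let a bound on $\|x(0)\|$ be known. If $|p_j-p_k|\le|c_j(0)-c_k(0)|$ for all $j,k$, then there are leader inputs that vanish after a finite time and give $\limsup_{t\to\infty}\|x(t)-p\|\le3\pi/2$.

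*Proof.* Raise the leaders' values of $c$ by a common amount $s(t)$, at constant speed $v$, until $s=L$. The deviation $c-c(0)-s$ solves an exponentially stable linear system with input $-\dot s$. It is $O(v)$ uniformly in time and tends to zero. Hence (8) holds for small $v$.

Now use the leader positions of Section 3.3, with $\bar c=c(0)+L$, with $c_*$ the largest zigzag node below $\min_j\bar c_j$, and with $L$ so large that (4) holds. Theorem 9(a) gives (11) for large $t$, and $|P(\bar c_j)-p_j|\le\pi$. ∎

## 5 Higher-order accuracy with relative measurements

In (2) each follower needs its own position modulo $2\pi$, and by (12) the followers settle in groups of four. Both features disappear if $(x,c)$ is used as an internal memory.

Fix a smooth Lipschitz function $g$ with $g(x)=n\pi$ for $|x-n\pi|\le\pi/4$, $n\in\mathbb Z$. For a gain $\sigma>0$, append to (2) the layers
$$\dot q^1_j=\Delta q^1_j-\sigma g(x_j),\qquad\dot q^i_j=\Delta q^i_j-q^{i-1}_j\quad(2\le i\le k). \tag{13}$$
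The leaders control their values of $q^i$ through integrators. The position is now $q^k$, and it enters only through differences.

**Theorem 12.** For every $k\ge1$ there are $\mu,C>0$ with the following property. Let $\nu=2k+1$, $N\ge\nu$, and let $Y\in\mathbb R^{N+1}$ satisfy $\|\delta^\nu Y\|\le\mu\sigma$. Let Assumption 1(c),(d) hold, and let a bound on $\|x(0)\|$ be known. Then there are leader inputs that vanish after a finite time and make $q^k(t)$ converge exponentially to a limit $\bar q^k$ with
$$\|\bar q^k-Y\|\le C\sigma.$$
The inputs and the limit do not depend on the followers' initial values of $q$.

The proof chooses the zigzag by sigma-delta quantisation (Daubechies and DeVore, 2003), with a filter of the type introduced by Güntürk (2003).

*Proof.* By scaling, let $\sigma=1$. Let $E$ be the forward shift, so that $\delta=E-1$ and $\Delta=E^{-1}\delta^2$. Extend $Y$ to $\mathbb Z$ so that all new values of $\delta^\nu Y$ vanish. Put $a=\delta\Delta^kY$, for which $\|a\|\le\mu$.

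*Step 1: reduction to blocks of four.* Subtract from the unit impulse at $j$ the impulses at the next $\nu$ points of $4\mathbb Z+3$, weighted by the Lagrange interpolation coefficients for $j$. The result has vanishing moments of order less than $\nu$. It is therefore $\delta^\nu$ of a finitely supported sequence.

Up to translation there are only four cases. Superposition gives
$$a=a'+\delta^\nu b',\qquad\operatorname{supp}a'\subset4\mathbb Z+3,\qquad\|a'\|+\|b'\|\le C'\mu,$$
with $C'$ depending only on $k$. Choose $\mu=1/C'$. The sequence $\Delta^kY-\delta^{2k}b'$ has increments $a'$. It thus takes a constant value $f_m$ on each block $\{4m,\dots,4m+3\}$, and $|f_m-f_{m-1}|\le1$.

*Step 2: quantisation.* For $J\in\mathbb N$ and $1\le i\le\nu$ put
$$l_i=1+(i-1)J,\qquad h_i=\prod_{i'\ne i}\frac{l_{i'}}{l_{i'}-l_i},\qquad Q(\zeta)=1-\sum_ih_i\zeta^{l_i}.$$
The $h_i$ are the Lagrange coefficients for evaluation at $0$, so $Q$ has a zero of order at least $\nu$ at $\zeta=1$. As $J\to\infty$, one has $h_1\to1$ and $h_i\to0$ for $i>1$. Fix $J$ with $\sum_i|h_i|\le3/2$. Write $Q=(1-\zeta)H$ and $H=(1-\zeta)^{2k}G$.

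Let $\zeta$ act as the backward shift, and set $s_m=0$ for $m<0$. Since $H(0)=1$, one can choose $n_m$ and $s_m$ recursively for $m\ge0$ so that
$$(Hs)_m=f_m-\pi n_m,\qquad m+n_m\text{ odd},\qquad|s_m|\le\pi.$$
For $m\ge1$ this gives
$$\pi|n_m-n_{m-1}|=|f_m-f_{m-1}-(Qs)_m|\le1+5\pi/2<3\pi.$$
The difference $n_m-n_{m-1}$ is odd, so it equals $\pm1$. Hence the $n_m$ extend to the heights of a zigzag $P_0$.

Put $b''_j=(Gs)_{\lfloor j/4\rfloor}$. For $j\ge0$,
$$\pi n_{\lfloor j/4\rfloor}=\big(\Delta^kY-\delta^{2k}b'-(1-E^{-4})^{2k}b''\big)_j=\Delta^k(Y+b)_j. \tag{14}$$
Here $\|b\|\le C$, because $\delta^{2k}$ and $(1-E^{-4})^{2k}$ both equal $\Delta^k$ times a Laurent polynomial in $E$.

*Step 3: deployment.* Apply Theorem 10 with $p_j=P_0(\hat c_j)$. Each $\bar c_j$ is within $3\pi/8$ of the node $(m(j)+\frac12)\pi$. At that node $\Lambda$ and $P_0(\cdot-L)$ differ by at most $3\pi/4$, so Lemma 7 returns the height $n_{\lfloor j/4\rfloor}$. By (12) and (14), every follower then satisfies $g(x_j)=\Delta^k(Y+b)_j$ for $t\ge T+2$.

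Move the leaders to their values of $\bar q^i=\Delta^{k-i}(Y+b)$. From then on, (13) is an exponentially stable linear cascade with steady state $(\bar q^i)$, and $\bar q^k=Y+b$. ∎

For $Y_j=f(j/N)$ with $f\in C^{2k+1}[0,1]$, the gain $\sigma$ can be taken of order $N^{-2k-1}$. Already for $k=1$ the error is $O(N^{-3})$, far below the typical spacing $1/N$. Proposition 4, applied in units of $\sigma$, shows that this order is optimal. The layers (13) are ordinary consensus dynamics, so no robustness uniform in $N$ is claimed for them.

## 6 Agent continuum in any dimension

Formations on surfaces require an agent index $z$ in a smooth domain $\Omega\subset(0,1)^n$. Fix a smooth $\mathbb Z^n$-periodic function $\chi:\mathbb R^n\to[0,1]$ that is positive exactly where $\operatorname{dist}(\cdot,\mathbb Z^n)<1/4$. With $\Delta$ now the Laplacian and $c(z,t)\in\mathbb R^n$, consider
$$\partial_tx=\Delta x-\frac\gamma\varepsilon\,\chi\Big(\frac c\varepsilon\Big)\sin\frac x\varepsilon+e,\qquad\partial_tc=\Delta c, \tag{15}$$
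with Dirichlet inputs on $\partial\Omega$. After rescaling, this is the fixed system with $\varepsilon=1$ on the large domain $\Omega/\varepsilon$.

**Theorem 13.** There are $\gamma,C>0$, depending only on $n$ and $\chi$, with the following property. Let $f:\overline\Omega\to\mathbb R$ be 1-Lipschitz and let $c(z,0)=z$. Let $x(\cdot,0)$ be continuous with $|x(\cdot,0)-f|\le R$, and put $T=16D(R+2)$.

Then there are boundary inputs that are $\frac14$-Lipschitz in time, constant for $t\ge T$, and determined by $f$, $R$ and $x(\cdot,0)|_{\partial\Omega}$. With these inputs, for every $\varepsilon>0$, every classical solution of (15) with $|e|\le1/\varepsilon$ satisfies
$$|x(z,t)-f(z)|\le C\varepsilon\qquad(z\in\overline\Omega,\ t\ge T).$$

*Proof.* *Step 1: planning.* Let $L=R+2$ and $y(t)=L\Phi(t/T)$. Take
$$c=(z_1+S,z_2,\dots,z_n),\qquad S=\sum_{k\ge0}\frac{z_1^{2k}}{(2k)!}y^{(k)}(t).$$
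This solves the heat equation. The estimates of Lemma 5 with $M=1$ give $|\partial_{z_1}S|\le1/8$ and $|\partial_tS|\le1/4$. In particular, $A=(\partial_zc)(\partial_zc)^T$ satisfies $\frac12I\le A\le2I$.

Extend $f$ to a 1-Lipschitz function on $\mathbb R^n$. For $|\kappa|\le1$ define the 2-Lipschitz functions
$$\Lambda^\kappa(c)=f\big((c_1-L)_+,c_2,\dots,c_n\big)+\kappa\,(L-c_1)_+.$$
Since $|x(z,0)-\Lambda^0(z)|\le R+1\le L-z_1$, one has $x(z,0)=\Lambda^{\kappa(z)}(z)$ for some $|\kappa(z)|\le1$. Prescribe $x=\Lambda^{\kappa(z)}(c)$ on $\partial\Omega$. Each $\Lambda^\kappa$ is 1-Lipschitz in $c_1$, so these inputs have the stated properties.

For $t\ge T$ one has $\Lambda^{\pm1}(c)=f(z)$. By symmetry it therefore suffices to prove $x\le\Lambda^1(c)+C\varepsilon$.

*Step 2: barrier.* The barrier combines an interpolation of pinning levels with radial supersolutions, in the manner of Dirr et al. (2011). Put $\Lambda=\Lambda^1(\varepsilon\,\cdot)/\varepsilon$, which is 2-Lipschitz. Fix $\varphi\in C_c^\infty(\mathbb R^n)$ with $\varphi\ge0$, $\sum_{m\in\mathbb Z^n}\varphi(\cdot-m)=1$, and $\varphi=1$ on the ball of radius $1/4$. Set
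$$V=\frac\pi2+2\pi\sum_{m\in\mathbb Z^n}\Big\lceil\frac{\Lambda(m)+C_0}{2\pi}\Big\rceil\varphi(\cdot-m).$$
Neighbouring coefficients differ by a bounded amount. Hence $|V-\Lambda-C_0|\le C_1$ and $|\operatorname{tr}(A\nabla^2V)|\le C_1$, with $C_1$ depending only on $n$. Take $C_0=C_1+\pi/4$.

Let $\psi(r)=\lambda(4^{4n}-r^{-4n})$ for $r\ge\rho$. In this range
$$\operatorname{tr}\big(A\nabla^2\psi(|\cdot|)\big)\le\tfrac12\psi''+2(n-1)\psi'/r=-10n\lambda\,r^{-4n-2}.$$
Choose $\lambda$ so that the right-hand side is at most $-C_1-1$ for $r\le\sqrt n/2$. Next choose $\rho<1/4$ with $\psi(\rho)\ge-\pi/8$. Extend $\psi$ to a nondecreasing $C^2$ function that is constant near $0$ and at least $-\pi/4$.

Put $r=\operatorname{dist}(\cdot,\mathbb Z^n)$ and $U=V+\psi(r)$. Then $\Lambda\le U\le\Lambda+C$, and $\sin U\ge1/\sqrt2$ where $r\le1/4$.

Given a point, let $m$ be a nearest lattice point. The $C^2$ function $\tilde U=V+\psi(|\cdot-m|)$ touches $U$ from above at the given point, and there
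$$\operatorname{tr}(A\nabla^2\tilde U)-\gamma\chi\sin U\le-1. \tag{16}$$
For $r\ge\rho$ this follows from the choice of $\lambda$ and from $\chi\sin U\ge0$. For $r\le\rho$ it holds once $\gamma$ is large, since $\chi$ has a positive minimum on that set. None of these choices of constants depends on $\Lambda$ or $\varepsilon$.

*Step 3: comparison.* The function $\theta=x-\varepsilon U(c/\varepsilon)$ is nonpositive at $t=0$ and on $\partial\Omega$. Let $b>\gamma/\varepsilon^2$, and suppose that $\mathrm e^{-bt}\theta$ has a positive maximum on $\overline\Omega\times[0,t_1]$.

Take $\tilde U$ touching $U$ at the corresponding value of $c/\varepsilon$, and put $\tilde\theta=x-\varepsilon\tilde U(c/\varepsilon)$. Then $\mathrm e^{-bt}\tilde\theta$ has the same maximum at the same point. There, $\partial_tc=\Delta c$ and (16) yield
$$b\theta\le(\partial_t-\Delta)\tilde\theta=\frac1\varepsilon\Big(\operatorname{tr}(A\nabla^2\tilde U)-\gamma\chi\sin\frac x\varepsilon\Big)+e\le\frac\gamma{\varepsilon^2}\,\theta.$$
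This is a contradiction. Thus $x\le\varepsilon U(c/\varepsilon)\le\Lambda^1(c)+C\varepsilon$. ∎

## 7 Conclusion

One diffusively distributed parameter suffices to deploy a chain of identical, uninformed followers along any curve of length at most $\pi N/4$. Under Assumption 1, the error and the disturbance margin do not depend on the number of agents. Flatness is needed only for the linear parameter dynamics, and the leaders need neither feedback nor an observer. The same mechanism gives optimal approximation orders for smooth curves and extends to agent continua of any dimension.

The agents are modelled as single integrators, and collisions are not addressed. The constants have not been optimised, and no simulations or experiments are reported.

## References

Angenent, S. B., Mallet-Paret, J., Peletier, L. A. (1987). Stable transition layers in a semilinear boundary value problem. *J. Differential Equations* 67, 212–242.

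Boyle, W. S., Smith, G. E. (1970). Charge coupled semiconductor devices. *Bell Syst. Tech. J.* 49, 587–593.

Cotler, J., Rubinfien, J. (2026). Turing's equations are Turing universal. arXiv:2612.19500.

Daubechies, I., DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. *Ann. of Math.* 158, 679–710.

Dirr, N., Dondl, P. W., Scheutzow, M. (2011). Pinning of interfaces in random media. *Interfaces Free Bound.* 13, 411–421.

Dirr, N., Yip, N. K. (2006). Pinning and de-pinning phenomena in front propagation in heterogeneous media. *Interfaces Free Bound.* 8, 79–109.

Freudenthaler, G., Meurer, T. (2020). PDE-based multi-agent formation control using flatness and backstepping: analysis, design and robot experiments. *Automatica* 115, 108897. arXiv:1912.10539.

Frihauf, P., Krstic, M. (2011). Leader-enabled deployment onto planar curves: a PDE-based approach. *IEEE Trans. Automat. Control* 56, 1791–1806.

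Güntürk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 1608–1630.

Ji, M., Ferrari-Trecate, G., Egerstedt, M., Buffa, A. (2008). Containment control in mobile networks. *IEEE Trans. Automat. Control* 53, 1972–1975.

Korotkov, A. N., Likharev, K. K. (1998). Single-electron-parametron-based logic devices. arXiv:cond-mat/9805053.

Laroche, B., Martin, P., Rouchon, P. (2000). Motion planning for the heat equation. *Int. J. Robust Nonlinear Control* 10, 629–643.

MacKay, R. S., Sepulchre, J.-A. (1995). Multistability in networks of weakly coupled bistable units. *Physica D* 82, 243–254.

Math, N., Deutscher, J. (2026). 3D-containment control of heterogeneous multi-agent systems using wave equations with experimental validation. arXiv:2612.09998.

Meurer, T., Krstic, M. (2011). Finite-time multi-agent deployment: a nonlinear PDE motion planning approach. *Automatica* 47, 2534–2542.

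Qi, J., Vazquez, R., Krstic, M. (2015). Multi-agent deployment in 3-D via PDE control. *IEEE Trans. Automat. Control* 60, 891–906.

Utz, T., Meurer, T., Kugi, A. (2010). Trajectory planning for quasilinear parabolic distributed parameter systems based on finite-difference semi-discretisations. *Int. J. Control* 83, 1093–1106.

Vakulenko, S. A., Sudakow, I., Reinitz, J., Grigoriev, D. (2021). Chaotic waves serve as universal pattern generators. arXiv:2109.01245.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

Wei, J., Fridman, E., Selivanov, A., Johansson, K. H. (2019). Multi-agent deployment under the leader displacement measurement: a PDE-based approach. arXiv:1903.09193.
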